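# A short proof of the Back Door theorem for singular manipulations of Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Thwaites' Back Door theorem for singular manipulations of a finite Chain Event Graph (CEG). The forced edges are taken to occur with positive probability, as the conditions of the theorem presuppose. Cancelling one factor in the probability of a path expresses the manipulated distribution as an average of idle conditional distributions. Each of the two conditions then averages to one of the two properties of a Back Door partition. The proof needs no conditional independence lemma and no restriction on the form of the effect event. The same identity gives both of Thwaites' Front Door formulae, under his conditions and wherever their terms are defined.

*Keywords:* Back Door theorem, causal identifiability, Chain Event Graph, Front Door theorem, singular manipulation

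## 1. Introduction

This paper concerns the calculation of the effects of a manipulation from probabilities in the unmanipulated, or *idle*, system. For Bayesian Networks (BNs) the best known tools are Pearl's Back Door and Front Door theorems [4, 6]. When the possible developments of a process depend on its history, a more convenient model is often the Chain Event Graph (CEG) of Smith and Anderson [8].

Back Door theorems for CEGs were given in [7, 10]. Thwaites [9] obtained a version for singular manipulations in which the blocking set may be any partition of the paths satisfying two conditions, and added two Front Door formulae. Yu and Smith have since treated missing data [11] and, by adapting Thwaites' proof, stochastic manipulations [12]. The proof in [9] is the simplest we know of for the CEG theorem. It follows the process up to the manipulation, across it and beyond it, and twice invokes a Markov lemma proved elsewhere.

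Here all of that is replaced by a cancellation in the probability of a single path. The resulting identity holds for every event, so it can be applied directly to the elements of the blocking set. One averaging step for each condition then finishes the proof.

The ingredients are familiar. Dividing by the probability of the imposed choice is inverse probability weighting [3], and appears for BNs in [6, Section 3.2.3]. Yu and Smith [12, equation (3.7)] write manipulated path probabilities on a CEG as such ratios, and Görgen and Smith [2] express manipulations of staged trees by differentiating a polynomial. The use made of the two conditions follows Pearl's argument for BNs [5], and the two properties to be established correspond to the invariance conditions used by Dawid [1]. Our contribution is to show that, when these ideas are applied to whole paths, the structural part of the CEG proof is unnecessary.

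Section 2 fixes notation. Section 3 states the Back Door theorem and compares the proofs, Section 4 treats the Front Door theorem, and Section 5 is a brief discussion. All proofs are in the appendix and use no outside result. References to the text of [9] are to its preprint of April 2011.

## 2. Definitions and notation

A CEG is obtained from an event tree by merging vertices from which the process has the same future development. We need only the following features of it, and make no use of its colouring.

**Definition 1. (Paths and probabilities)** A CEG $C$ has a finite directed acyclic graph, possibly with parallel edges, with one root $w_0$ and one sink $w_\infty$. Its non-sink vertices are called *positions*. Each edge $e$ carries a probability $\theta(e)$, and these sum to 1 over the edges leaving any position. The set of $w_0\to w_\infty$ paths is $\Omega$, an *event* is a subset of $\Omega$, and the path $\lambda$ has probability

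$$\pi(\lambda)=\prod_{e\in\lambda}\theta(e).$$

We write $\Lambda(w)$ and $\Lambda(e)$ for the sets of paths through the position $w$ and the edge $e$. Inside a probability these are shortened to $w$ and $e$, and a comma denotes intersection.

Thus $\pi$ is the distribution of a walk from $w_0$ which, on reaching a position, takes the outgoing edge $e$ with probability $\theta(e)$. In particular

$$\pi(e)=\pi(w)\,\theta(e)\qquad\text{for each edge } e \text{ leaving } w. \tag{2.1}$$

### 2.1. Manipulated CEGs

A manipulation to an event $\Lambda_x$ keeps the positions and edges lying on paths of $\Lambda_x$, and specifies probabilities for these edges. We write $\hat\pi$ for the resulting distribution, regarded as a distribution on $\Omega$ under which deleted paths have probability zero. This is the $\hat\pi^{\Lambda_x}$ of [9]. As there, it is a modelling assumption that $\hat\pi$ describes the actual intervention.

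## 3. The Back Door theorem

Let $\Lambda_y$ be the effect event, whose manipulated probability we wish to find.

**Definition 2. (Back Door partition [9])** A partition $\{\Lambda_z\}$ of $\Omega$ is a *Back Door partition* if its elements satisfy

- **(A)** $\hat\pi(\Lambda_y\mid\Lambda_z)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)$ whenever $\pi(\Lambda_z)>0$,
- **(B)** $\hat\pi(\Lambda_z)=\pi(\Lambda_z)$.

For such a partition the law of total probability gives the Back Door formula

$$\hat\pi(\Lambda_y)=\sum_z\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)\,\pi(\Lambda_z),$$

where elements of probability zero are omitted.

### 3.1. Singular manipulations

**Definition 3. (Singular manipulation [9])** Let $W$ be a set of positions met exactly once by every path of $\Omega$. For each $w\in W$ choose one outgoing edge $e_w$, called the *forced edge*. The *singular manipulation* to

$$\Lambda_x=\bigcup_{w\in W}\Lambda(e_w)$$

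gives each forced edge probability 1, and leaves unchanged the probabilities of the other edges that are kept.

A path outside $\Lambda_x$ leaves $W$ by an unforced edge, and such an edge is deleted. So $\hat\pi$ vanishes outside $\Lambda_x$.

The hypotheses of [9] condition on each event $\Lambda(e_w)$, and accordingly we take $\pi(e_w)>0$ for all $w\in W$. A remark at the end of the appendix covers null positions and forced edges.

**Lemma 1.** *For a singular manipulation with every $\pi(e_w)>0$, and for every event $\Lambda$,*

$$\hat\pi(\Lambda)=\sum_{w\in W}\pi(w)\,\pi(\Lambda\mid e_w).$$

This is the CEG form of adjustment for the parents of a manipulated variable.

### 3.2. The theorem for singular manipulations

Thwaites' conditions, with his numbering, are

$$\pi(\Lambda_z\mid e_w)=\pi(\Lambda_z\mid w), \tag{3.1}$$

$$\pi(\Lambda_y\mid e_w,\Lambda_z)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)\quad\text{whenever }\pi(\Lambda_z\mid e_w)>0. \tag{3.2}$$

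**Theorem 1. (Back Door theorem)** *Consider a singular manipulation with every $\pi(e_w)>0$. Let $\Lambda_y$ be any event and $\{\Lambda_z\}$ any partition of $\Omega$. If (3.1) and (3.2) hold for all $w\in W$ and all $z$, then $\{\Lambda_z\}$ is a Back Door partition.*

The proof, given in the appendix, averages over $W$ using Lemma 1. This turns (3.1) into (B) and (3.2) into (A).

Theorem 1 of [9] is the case in which $\Lambda_y$ is specified by one edge from each member of a second set of positions, lying downstream of $W$ and partitioning $\Omega$.

### 3.3. Comparing the proofs

The proof in [9] is a chain of twelve equalities. The first eight establish the formula of Lemma 1 for an effect event of the special form just described. With $w'$ denoting the endpoint of $e_w$, they use

- the invariance of the probabilities of reaching $W$,
- a Markov lemma [9, Lemma 1] in the manipulated CEG, to condition on $w'$ alone,
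- a correspondence between the subpaths leaving $w'$ in the two graphs,
- the Markov lemma again, in the idle CEG, to return from $w'$ to $e_w$.

A single cancellation replaces these four arguments.

The last four equalities expand and collapse a double sum over $w$ and $z$. This is also the shape of Pearl's short proof for BNs [5], which takes adjustment for parents as already established. Both calculations end at the Back Door formula. Our proof forms no double sum, and gives (A) and (B) themselves.

The next example shows that the route through $w'$ is not available for general events, and that (A) and (B) say more than the formula does.

**Example 1. Forced edges with a common endpoint**

Binary variables $S,X,Z,Y$ are revealed in that order.

- $S$ takes each value with probability $1/2$, with $S=0$ leading to $w_1$ and $S=1$ to $w_2$.
- $X=1$ has probability $1/4$ at $w_1$ and $1/2$ at $w_2$.
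- $Z=1$ has probability $2/3$ if $X=1$ and $1/5$ if $X=0$, whatever the value of $S$.
- $Y$ is independent of the other variables, and $\Lambda_y=\{Y=1\}$.

Force $X=1$ at $W=\{w_1,w_2\}$. Both forced edges end at the same position $w'$.

The partition $\{\Lambda(w_1),\Lambda(w_2)\}$ satisfies (3.1) and (3.2), and Lemma 1 gives $\hat\pi(w_1)=1/2$. Conditioning on $w'$ in place of the forced edges would give the wrong value $\pi(w_1\mid w')=1/3$.

For the partition by the values of $Z$, the Back Door formula holds because $Y$ is independent of the rest. This is nevertheless not a Back Door partition, since $\hat\pi(Z=1)=2/3$ while $\pi(Z=1)=3/8$.

## 4. The Front Door theorem

Suppose now that the edges leaving each $w\in W$ are labelled $e_w^i$, with $i$ in a common set $I$ and $e_w^1=e_w$. Unforced edges may have probability zero. The events $\Lambda_x^i=\bigcup_w\Lambda(e_w^i)$ partition $\Omega$, and $\Lambda_x^1=\Lambda_x$. The Front Door conditions of [9] are

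$$\pi(\Lambda_y\mid e_w^i,\Lambda_z)=\pi(\Lambda_y\mid w,\Lambda_z), \tag{4.1}$$

$$\pi(\Lambda_z\mid e_w^i)=\pi(\Lambda_z\mid\Lambda_x^i). \tag{4.2}$$

Each is required for all $w$, $i$ and $z$ for which its left-hand side is defined.

### 4.1. The theorem for singular manipulations

In the formulae below, $z$ ranges over the elements with $\pi(\Lambda_z\mid\Lambda_x)>0$, and $i$ over the labels with $\pi(\Lambda_x^i)>0$.

**Theorem 2. (Front Door theorem)** *Consider a singular manipulation labelled as above, with every $\pi(e_w)>0$. Let the event $\Lambda_y$ and the partition $\{\Lambda_z\}$ satisfy (4.1) and (4.2). Then*

$$\hat\pi(\Lambda_y)=\sum_z\pi(\Lambda_z\mid\Lambda_x)\sum_i\pi(\Lambda_y\mid\Lambda_x^i,\Lambda_z)\,\pi(\Lambda_x^i),$$

*provided that the terms are defined, that is, $\pi(\Lambda_x^i,\Lambda_z)>0$ for these $i$ and $z$.*

### 4.2. A form without common edge labels

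As Thwaites observed, stopping partway through the proof gives a formula which needs no labelling of the unforced edges.

**Corollary 1.** *Consider any singular manipulation with every $\pi(e_w)>0$. If the event $\Lambda_y$ and the partition $\{\Lambda_z\}$ satisfy (4.1) and (4.2) for the forced edges $(i=1)$, then*

$$\hat\pi(\Lambda_y)=\sum_z\pi(\Lambda_z\mid\Lambda_x)\sum_{w\in W}\pi(\Lambda_y\mid w,\Lambda_z)\,\pi(w).$$

## 5. Discussion

The proofs rest on two facts about the model: the probability of a path is a product, and a singular manipulation removes one factor from the product for each surviving path. The locations of $\Lambda_y$ and $\Lambda_z$ in the graph never enter.

The topology and colouring of the CEG remain useful for finding a partition that satisfies the conditions and whose probabilities can be observed, as in [9, Section 3.3]. We have not addressed that task, nor the search for necessary and sufficient conditions for identifiability proposed in [9].

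## Appendix A.

**Proof of Lemma 1:**

Both sides are additive in $\Lambda$, so it suffices to consider one path $\lambda$. If $\lambda\notin\Lambda_x$, both sides are zero. Otherwise $\lambda$ contains exactly one forced edge $e_w$, and only that term of the sum can be non-zero. The manipulation replaces the factor $\theta(e_w)$ of $\pi(\lambda)$ by 1, so by (2.1)

$$\hat\pi(\lambda)=\frac{\pi(\lambda)}{\theta(e_w)}=\pi(w)\,\frac{\pi(\lambda)}{\pi(e_w)}=\pi(w)\,\pi(\lambda\mid e_w).\qquad\square$$

**Proof of Theorem 1:**

By Lemma 1 and (3.1),

$$\hat\pi(\Lambda_z)=\sum_w\pi(w)\,\pi(\Lambda_z\mid e_w)=\sum_w\pi(w)\,\pi(\Lambda_z\mid w)=\pi(\Lambda_z),$$

since the events $\Lambda(w)$ partition $\Omega$. This is (B).

Now let $\pi(\Lambda_z)>0$. The line above shows that $\hat\pi(\Lambda_z)$ and some $\pi(\Lambda_z\mid e_w)$ are positive, so both sides of (A) are defined. By (3.2), for every $w\in W$,

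$$\pi(\Lambda_y,\Lambda_z\mid e_w)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)\,\pi(\Lambda_z\mid e_w),$$

both sides being zero if $\pi(\Lambda_z\mid e_w)=0$. Multiply by $\pi(w)$ and sum over $w$. By Lemma 1 the result is

$$\hat\pi(\Lambda_y,\Lambda_z)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)\,\hat\pi(\Lambda_z),$$

which is (A). $\square$

**Proof of Theorem 2 and Corollary 1:**

If $\pi(\Lambda_z\mid\Lambda_x)=0$, then $\hat\pi(\Lambda_z)=0$ by (4.2) and Lemma 1. So fix $z$ with $\pi(\Lambda_z\mid\Lambda_x)>0$. By (4.2) every $\pi(\Lambda_z\mid e_w)$ is then positive. Lemma 1, followed by (4.1) and (4.2) for the forced edges, gives

$$\begin{aligned}\hat\pi(\Lambda_y,\Lambda_z)&=\sum_w\pi(w)\,\pi(\Lambda_z\mid e_w)\,\pi(\Lambda_y\mid e_w,\Lambda_z)\\&=\pi(\Lambda_z\mid\Lambda_x)\sum_w\pi(w)\,\pi(\Lambda_y\mid w,\Lambda_z).\end{aligned}\tag{A.1}$$

Summing over $z$ proves Corollary 1.

For Theorem 2, take $i$ with $\pi(\Lambda_x^i)>0$, so that $\pi(\Lambda_z\mid\Lambda_x^i)>0$ by the proviso. Conditions (4.1) and (4.2) give

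$$\pi(\Lambda_y,\Lambda_z,e_w^i)=\pi(e_w^i)\,\pi(\Lambda_z\mid\Lambda_x^i)\,\pi(\Lambda_y\mid w,\Lambda_z),$$

both sides being zero if $\pi(e_w^i)=0$. Summing over $w$ and dividing by $\pi(\Lambda_z\mid\Lambda_x^i)$,

$$\pi(\Lambda_y\mid\Lambda_x^i,\Lambda_z)\,\pi(\Lambda_x^i)=\sum_w\pi(e_w^i)\,\pi(\Lambda_y\mid w,\Lambda_z).$$

Now sum over $i$. The omitted labels have $\pi(e_w^i)=0$, so $\sum_i\pi(e_w^i)=\pi(w)$, and the right-hand side becomes the last sum in (A.1). Substituting into (A.1) and summing over $z$ proves Theorem 2. $\square$

**Remark on zero probabilities.** A position $w\in W$ with $\pi(w)=0$ may be left out of all the sums and conditions. Every route to it contains an edge of probability zero which the manipulation does not alter, so the paths through it are null under both distributions.

If $\pi(w)>0$ but $\theta(e_w)=0$, the conditions at $e_w$ have no meaning as ordinary conditional probabilities. One may instead read $\pi(\lambda\mid e_w)$ from the graph, by cancelling $\theta(e_w)$ from $\pi(\lambda)/\pi(e_w)$ for $\lambda\in\Lambda(e_w)$. The result is $\hat\pi(\lambda)/\pi(w)$, so Lemma 1 still holds. If the conditions are imposed with this reading of their left-hand sides, and their right-hand sides are defined, the remaining proofs apply unchanged.
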